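\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Watermark}{\mathsf{Watermark}}
\newcommand{\Detect}{\mathsf{Detect}}
\newcommand{\PRC}{\mathsf{PRC}}
\newcommand{\Encode}{\mathsf{Encode}}
\newcommand{\Decode}{\mathsf{Decode}}
\newcommand{\End}{\mathsf{End}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Ch}{\mathcal{E}}
\newcommand{\Sub}{\mathcal{E}_{\mathrm{sub}}}
\newcommand{\Del}{\mathcal{E}_{\mathrm{del}}}
\newcommand{\Bin}{\mathcal{E}_{\mathrm{bin}}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Sign}{\{\pm1\}}

\title{A Short Proof that Low-Entropy LLM Outputs Can Be Watermarked}
\author{Claude}
\date{Autonomous unpublished manuscript}

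\begin{document}
\maketitle

\begin{abstract}
A watermark for a large language model (LLM) is \emph{undetectable} if no efficient observer without the key can tell the watermarked model from the original. Mazor, Morgan and Pass [FORC '26] showed that binary pseudorandom codes yield undetectable watermarks that survive random token substitutions at any constant rate below $1/2$. Their theorem holds over a large vocabulary, and asks only that a constant fraction of the tokens in some long substring carry one bit of empirical entropy.

We give a short proof of this theorem, using a coupling, one identity, and one application of Hoeffding's inequality. The proof also shortens the required substring from $n$ codewords to one, where $n$ is the security parameter. The same identity handles their extensions to deletions and edits.
\end{abstract}

\section{Introduction}

A watermark lets the operator of a language model recognize text that the model produced. It should not affect the quality of that text, and it should remain recognizable after some of the tokens have been changed.

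\paragraph{Undetectable watermarking for LLMs.}
Christ, Gunn and Zamir \cite{CGZ24} formalized the first requirement as computational indistinguishability from the original model. Christ and Gunn \cite{CG24} met both requirements by steering the model with a \emph{pseudorandom code} (PRC), whose codewords look uniform but can be recognized with a key even after corruption. Their analysis is for binary tokens. Golowich and Moitra \cite{GM24} treat large vocabularies, but need an entropy per token that grows with the security parameter.

Mazor, Morgan and Pass \cite{MMP26} showed that constant entropy per token suffices. They hash each token to a bit and embed a binary codeword in the hash values. The difficulty in the analysis is that the hash functions and the codeword steer the text, while the text determines which positions have entropy and how the substitutions act. This leads to the question addressed here:
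\begin{quote}
\emph{Can one fix the text first, and then compute the errors in the codeword directly?}
\end{quote}

\subsection{Results}

One can, and doing so proves the main theorem of \cite{MMP26} in a stronger form.

\begin{theorem}[Informal]
Suppose that binary PRCs exist for every constant rate of adversarial substitutions below $1/2$. Then, for every constant rate of random token substitutions below $1/2$, every language model has an undetectable watermark robust to that rate. Robustness requires only a substring, as long as one codeword, in which a constant fraction of the tokens have one bit of empirical entropy.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}, and its whole proof is in Sections~\ref{sec:secure} and~\ref{sec:sub}. The two sections after those are a supplement on deletions and edits.

\subsection{Technical Overview}

Write bits as signs. To embed a code bit $c$ in a token with distribution $D$, take a random function $h$ from tokens to signs. Draw a token from $D$ and keep it if it hashes to $c$. Otherwise draw once more and keep the second token.

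\paragraph{Drawing the text first.}
When $c$ is uniform, this experiment can be run backwards. Draw the output token $t$ and a \emph{decoy} $u$ independently from $D$, and let a fair coin decide whether $c=h(t)$ or $c=-h(u)$. Suppose the channel turns $t$ into $y$. Distinct tokens have uncorrelated hash values, so for fixed $t$,
\[
2\,\Ex[c\,h(y)]=\Pr[y=t]-\Pr[y=u].
\]
This identity accounts for the embedding errors and the channel errors together. Its right side is positive as soon as the decoy can differ from $t$ and the channel preserves $t$ more than half of the time.

\paragraph{Passing to real codewords.}
If every position has its own $h$, then the products $c\,h$ are independent random functions whatever the codeword is. The errors depend only on these products. They are therefore independent of the codeword and of the PRC key, and the robustness of the PRC applies directly.

\subsection{Comparison with Related Work}

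The closest work is \cite{MMP26}, and we know of no other proof of its main theorem. We cite its statements by their numbers in the arXiv version. Its proof sorts positions by whether the hash function separates two candidate tokens. It then averages over the hash function, applies Hoeffding's inequality within a block, averages over blocks, analyzes the substitutions separately, applies Markov's inequality, and amplifies over $n$ blocks. Pseudorandomness carries the conclusion from uniform strings to codewords. Our proof picks one block and applies Hoeffding's inequality to it, and uses pseudorandomness only for undetectability.

Using one hash function per position is a suggestion of \cite{MMP26}. They note that it suffices for substitutions, outline an analysis by the same sorting of positions, and set it aside because it does not survive deletions. It also makes the key longer. Our contribution is the decoy description with the resulting identity, together with the observation that this choice of hash functions makes the errors exactly independent of the codeword. The identity does not depend on that choice, and it remains valid when a hash function is reused throughout a block (Claim~\ref{clm:blocks}).

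\paragraph{Other ingredients.}
The rule of resampling once is the STA-1 rule of Mao et al.\ \cite{MWC24}, and rejection sampling of this kind goes back to steganography \cite{HLA02}. It has the same output distribution as the two-sample rule of \cite{MMP26} and as one binary layer of the tournament of Dathathri et al.\ \cite{DSG24}. Mao et al.\ bound its expected score in terms of $\sum_v D(v)(1-D(v))$. Claim~\ref{clm:bias} is an analogue that holds for each fixed text and after the channel. Christ and Gunn \cite[Section 1.5]{CG24} use a one-time pad to make the errors independent of the PRC key. Claim~\ref{clm:pad} is their idea, with the hash functions serving as the pad. Independent PRC keys for different blocks, which we use only in the supplement, also appear in \cite{HLMZ26}.

\section{Definitions}

We work in the framework of \cite{MMP26}. The security parameter is $n$, and we often suppress it. Bits are elements of $\Sign$, and strings of bits are multiplied coordinatewise. The only outside result used in Section~\ref{sec:proof} is Hoeffding's inequality \cite{Hoe63}: the average of $N$ independent random variables in $[-1,1]$ falls below its expectation by $s>0$ or more with probability at most $\exp(-s^2N/2)$, and likewise for rising above it.

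\subsection{Error Channels}

A \emph{channel} is a randomized map on strings, one for each $n$. It has no access to any key.

\begin{definition}
Let $f=\{f_n\}$ assign to each token a distribution over tokens. The \textbf{random substitution channel} $\Sub(f,p)$ treats positions independently. It replaces $t_i$ by a sample from $f_n(t_i)$ with probability $p$, and otherwise leaves it alone. A \textbf{$p$-bounded substitution channel} is any channel that preserves length and always changes at most a $p$ fraction of the positions.
\end{definition}

Three more channels appear in the supplement. The channel $\Bin(p)$ flips each bit independently with probability $p$, and $\Del(q)$ deletes each symbol independently with probability $q$. A \emph{$p$-bounded edit channel} makes at most $pN$ insertions and deletions on inputs of length $N$.

\subsection{Generative Models and Watermarking}

A \emph{generative model family} has a vocabulary $\V$ and a maximum output length $m$, with $|\V|$ and $m$ polynomially bounded in $n$. Given a prompt and tokens $t_1,\dots,t_{i-1}$, it efficiently computes the distribution $D_i$ of the next token $t_i$. A special token $\End$ occurs by position $m$. After it occurs, every $D_i$ is the point mass on $\End$, so we may regard outputs as padded to any length that is at least $m$.

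For a given prompt and output $t$, position $i$ is \emph{high-entropy} if $D_i(t_i)\le 1/2$, that is, if its empirical entropy $-\log_2D_i(t_i)$ is at least $1$. The output is \emph{$(L,\delta)$-entropic} if some interval $[j,k]\subseteq[1,m]$ with $k-j\ge L$ contains at least $\delta(k-j)$ high-entropy positions.

\begin{definition}
Efficient algorithms $(\Gen,\Watermark,\Detect)$ form a \textbf{secure watermarking scheme} if the following hold for a key drawn by $\Gen$.
\begin{itemize}
\item \textbf{Soundness:} $\Detect$ accepts each fixed text with negligible probability.
\item \textbf{Undetectability:} No probabilistic polynomial-time adversary that submits prompts can distinguish $\Watermark$ from the original model with non-negligible advantage.
\end{itemize}
The scheme is \textbf{$(L,\delta)$-robust} against a channel $\Ch$ if there is a negligible $\nu$ such that, for every prompt, the output $t$ of $\Watermark$ satisfies
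\[
\Pr[\,t\text{ is $(L,\delta)$-entropic and $\Detect$ rejects }\Ch(t)\,]\le\nu(n).
\]
The probability is over the key, $\Watermark$ and $\Ch$. In \cite{MMP26} this property is called $(L,\delta,1)$-entropy-restricted substring robustness.
\end{definition}

\subsection{Pseudorandom Error-Correcting Codes}

\begin{definition}[\cite{CG24}]
A (zero-bit, binary) \textbf{pseudorandom code} of block length $\ell=\ell(n)$ consists of efficient algorithms that draw a key $\sk$, draw a codeword $c\leftarrow\Encode_\sk$ in $\Sign^\ell$, and accept or reject a string by running $\Decode_\sk$. They satisfy:
\begin{itemize}
\item \textbf{Soundness:} There is a negligible $\sigma$ such that $\Decode_\sk$ accepts each fixed string with probability at most $\sigma(n)$.
\item \textbf{Pseudorandomness:} No probabilistic polynomial-time adversary can distinguish $\Encode_\sk$, with non-negligible advantage, from an oracle that returns a fresh uniform string on every call.
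\end{itemize}
The code is \textbf{robust} against a channel $\Ch$ if, for a random key and codeword, $\Decode_\sk$ rejects $\Ch(c)$ with negligible probability.
\end{definition}

\section{Protocol and Results}

The scheme is given in Figure~\ref{fig:scheme}. It is efficient because each $h_i$ is a table of $|\V|$ bits.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
Let $M=\ell\lceil m/\ell\rceil$, and divide the positions $1,\dots,M$ into consecutive \emph{blocks} of length $\ell$.

\medskip
$\Gen$: Draw a PRC key $\sk$ and independent uniformly random functions $h_1,\dots,h_M\colon\V\to\Sign$.

\medskip
$\Watermark$, given a prompt:
\begin{enumerate}
\item For each block $B$, draw a fresh codeword $c_B\leftarrow\Encode_\sk$. Let $c\in\Sign^M$ be their concatenation.
\item For $i=1,\dots,M$, draw $a_i,b_i\leftarrow D_i$ independently. Set $t_i=a_i$ if $h_i(a_i)=c_i$, and $t_i=b_i$ otherwise.
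\item Output $t_1,\dots,t_m$. (The remaining tokens all equal $\End$.)
\end{enumerate}

$\Detect$, given $y\in\V^m$: Pad $y$ with $\End$ to length $M$. Accept if and only if $\Decode_\sk$ accepts $(h_i(y_i))_{i\in B}$ for some block $B$.
\end{minipage}}
\caption{The watermarking scheme.}
\label{fig:scheme}
\end{figure}

\begin{theorem}
\label{thm:main}
Let $\epsilon'\in(0,1/2]$, $\delta\in(0,1]$ and $0<\epsilon<\epsilon'\delta/12$ be constants. Let $\PRC$ be a pseudorandom code of block length $\ell$ that is robust against every $(1/2-\epsilon)$-bounded substitution channel. Then, for every generative model family, the scheme of Figure~\ref{fig:scheme} is secure, and for every $f$ it is $(\ell,\delta)$-robust against $\Sub(f,1/2-\epsilon')$.
\end{theorem}

The main theorem of \cite{MMP26} (their Theorem 5, stated informally as their Theorem 1) takes $\epsilon=\epsilon'\delta/17$ and asserts that there is a secure scheme that is $(n\ell,\delta)$-robust against this channel. It follows from Theorem~\ref{thm:main}, since every $(n\ell,\delta)$-entropic output is $(\ell,\delta)$-entropic.

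For every constant $p<1/2$, Christ and Gunn \cite[Theorems 1 and 2]{CG24} construct a PRC that is robust against all $p$-bounded substitution channels. They do so under their Assumption 1: either LPN is hard in time $2^{O(\sqrt n)}$, or LPN and low-density planted XOR are both hard in polynomial time. This gives the following.

\begin{corollary}
Under Assumption 1 of \cite{CG24}, for all constants $\epsilon'\in(0,1/2]$ and $\delta\in(0,1]$, every generative model family has a secure watermarking scheme that is $(\ell,\delta)$-robust against every $\Sub(f,1/2-\epsilon')$. Here $\ell$ is the block length of their code for $p=1/2-\epsilon'\delta/17$.
\end{corollary}

Deletions shift positions, so to withstand them we reuse hash functions, as \cite{MMP26} do. In the \emph{block variant} of the scheme, each block $B$ has its own PRC key $\sk_B$ and a single random function $h_B$, and $h_i=h_B$ for all $i\in B$. The detector accepts if, for some $B$, the decoder with key $\sk_B$ accepts the image under $h_B$ of some contiguous substring of the text.

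\begin{theorem}
\label{thm:extra}
Let $\epsilon'\in(0,1/2]$, $\delta,\alpha,\eta\in(0,1]$, $q\in[0,1)$ and $0<\epsilon<\epsilon'\delta/16$ be constants. Suppose that $\PRC$ is pseudorandom against polynomial-size circuits and that prompts have polynomially bounded length. Then the block variant is secure, and the following hold for every $f$.
\begin{enumerate}
\item[(a)] If $\PRC$ is robust against every $(1/2-\epsilon)$-bounded substitution channel followed by $\Del(q)$, then the variant is $(n\ell,\delta)$-robust against $\Sub(f,1/2-\epsilon')$ followed by $\Del(q)$.
\item[(b)] Suppose instead that $\PRC$ is robust against $\Bin(p)$ followed by $\Del(q)$ for every $p=p(n)<1/2-\epsilon$. Then the conclusion of (a) holds over those prompts for which embedding, substitution and hashing together act on the codeword of each block as one and the same channel $\Bin(p)$, for some $p\in[0,1]$.
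\item[(c)] Let $\epsilon'=1/2$, and let $\alpha m\ge n\ell$ for large $n$. If $\PRC$ is robust against every $(1/2-\epsilon)$-bounded substitution channel followed by every $\eta$-bounded edit channel, then the variant is $(\alpha m,\delta)$-robust against every $(\alpha\delta\eta/64)$-bounded edit channel.
\end{enumerate}
\end{theorem}

The three parts correspond to Theorems 7, 6 and 8 of \cite{MMP26}. The hypotheses of (b) are in the form used in their proof, and the length condition in (c) follows from their standing assumption $m=\omega(n\ell)$. The conditions on circuits and prompts let a distinguisher hold the prompt and $f$ as advice. Theorem~\ref{thm:main} needs neither condition.

\section{Proof}
\label{sec:proof}

In the \emph{ideal experiment}, $\Watermark$ uses a uniformly random $c\in\Sign^M$ in place of the codewords.

\subsection{Undetectability and Soundness}
\label{sec:secure}

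\begin{claim}
\label{clm:decoy}
Fix a prompt and any functions $h_1,\dots,h_M$. In the ideal experiment, the pair $(t,c)$ is distributed as if it were drawn as follows. First draw all of $t$ from the original model. Then, independently for each $i$, draw a decoy $u_i\leftarrow D_i$, toss a fair coin, and set
\[
c_i=h_i(t_i)\ \text{ on heads},\qquad c_i=-h_i(u_i)\ \text{ on tails}.
\]
\end{claim}

\begin{proof}
Condition on the first $i-1$ steps, which fixes $D_i$. Since $c_i$ is a fresh uniform bit, the event $h_i(a_i)=c_i$ has probability $1/2$ and is independent of $(a_i,b_i)$. Call this event heads, and let $u_i$ be the sample that is not chosen. On heads, $(t_i,u_i)=(a_i,b_i)$ and $c_i=h_i(t_i)$. On tails, $(t_i,u_i)=(b_i,a_i)$ and $c_i=-h_i(u_i)$. In both cases $t_i$ and $u_i$ are independent samples from $D_i$. Later steps depend on this one only through $t_i$, so the decoys and coins may be drawn after all of $t$.
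\end{proof}

\begin{claim}
\label{clm:secure}
The scheme is sound and undetectable.
\end{claim}

\begin{proof}
For a fixed text, the $M/\ell$ strings given to the decoder are independent of $\sk$. So $\Detect$ accepts with probability at most $\sigma M/\ell$.

Given an adversary against the watermark, draw $h_1,\dots,h_M$ and answer its prompts by running $\Watermark$ with codewords supplied by an oracle. If the oracle is $\Encode_\sk$, this simulates the watermarked model. If the oracle is uniform, it simulates the original model exactly, because Claim~\ref{clm:decoy} holds for every fixed choice of the $h_i$. The advantage of the adversary is therefore negligible by pseudorandomness.
\end{proof}

\subsection{Robustness}

Fix a prompt. Let $y$ be the result of passing the output through $\Sub(f,1/2-\epsilon')$ and padding it with $\End$ to length $M$. Given $t$, the tokens $y_i$ are independent of each other and of everything else, and $y_i=t_i$ with probability at least $1/2+\epsilon'$. We use nothing more about the channel.

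Define the \emph{error pattern} $e\in\Sign^M$ by $e_i=c_i\,h_i(y_i)$, so that block $B$ of $y$ hashes to $c_B\,e_B$. The \emph{score} of $B$ is the average of $e_i$ over $i\in B$. A score of at least $2\epsilon$ means that at most $(1/2-\epsilon)\ell$ bits of $c_B$ are flipped.

\subsubsection{Random Substitutions}
\label{sec:sub}

\begin{claim}
\label{clm:bias}
In the ideal experiment, conditioned on $t$, the bits $e_i$ are independent and
\[
\Ex[e_i\mid t]\ \ge\ \epsilon'\,\bigl(1-D_i(t_i)\bigr).
\]
In particular, this expectation is never negative, and it is at least $\epsilon'/2$ at high-entropy positions.
\end{claim}

\begin{proof}
Use the description in Claim~\ref{clm:decoy}, and fix $t$. Since $t$ was drawn without using the hash functions, they are still uniform. The functions $h_i$, the decoys $u_i$, the coins and the tokens $y_i$ are mutually independent, and hence so are the $e_i$. For a uniformly random function $h$, the expectation of $h(v)h(w)$ is $1$ if $v=w$ and $0$ otherwise. Thus
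\[
2\,\Ex[e_i]=\Ex[h_i(t_i)h_i(y_i)]-\Ex[h_i(u_i)h_i(y_i)]=\Pr[y_i=t_i]-\Pr[y_i=u_i].
\]
Now condition on $u_i$. If $u_i=t_i$, the right side is zero. Otherwise it is at least $(1/2+\epsilon')-(1/2-\epsilon')=2\epsilon'$, and this case has probability $1-D_i(t_i)$.
\end{proof}

\begin{claim}
\label{clm:pad}
In the real experiment, $(t,e)$ is independent of $(\sk,c)$ and has the same distribution as in the ideal experiment.
\end{claim}

\begin{proof}
Fix any $\sk$ and any $c\in\Sign^M$. The functions $g_i=c_i\,h_i$ are independent and uniformly random. The sampler keeps $a_i$ exactly when $g_i(a_i)=1$, the channel sees only $t$, and $e_i=g_i(y_i)$. So the distribution of $(t,e)$ does not depend on the values that were fixed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Security is Claim~\ref{clm:secure}. For robustness, consider the probability that the decoder rejects a random codeword after a fixed set of at most $(1/2-\epsilon)\ell$ positions is flipped. Let $\rho(n)$ be its maximum over all such sets. Flipping the worst set for each $n$ is a $(1/2-\epsilon)$-bounded substitution channel, so $\rho$ is negligible.

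Condition on an $(\ell,\delta)$-entropic output $t$, with interval $[j,k]$. The blocks that meet $[j,k]$ cover at most $k-j+2\ell\le3(k-j)$ positions. So we can choose one of them, $B$, depending only on $t$, in which at least a $\delta/3$ fraction of the positions are high-entropy. By Claims~\ref{clm:bias} and~\ref{clm:pad}, the score of $B$ is an average of $\ell$ independent bits and has expectation at least $\epsilon'\delta/6$. Put $s=\epsilon'\delta/6-2\epsilon>0$. By Hoeffding's inequality, the score is at least $2\epsilon$ except with probability $\exp(-s^2\ell/2)$.

Condition also on any $e$ that gives $B$ such a score. By Claim~\ref{clm:pad}, $(\sk,c_B)$ is still distributed as a random key and codeword, so the decoder rejects $c_B\,e_B$ with probability at most $\rho$. Hence, for every prompt and every $f$,
\[
\Pr[\,t\text{ is $(\ell,\delta)$-entropic and $\Detect$ rejects }y\,]\ \le\ \exp(-s^2\ell/2)+\rho .
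\]
Finally, the decoder accepts an uncorrupted codeword with probability at least $1-\rho$, so a union bound over $\Sign^\ell$ gives $1-\rho\le2^\ell\sigma$. Thus $2^{-\ell}$ is negligible, and so is its constant power $\exp(-s^2\ell/2)$.
\end{proof}

\subsubsection{Random Substitutions and Deletions}

The rest of the paper proves the supplementary Theorem~\ref{thm:extra} and concerns the block variant. By a hybrid argument, the encoders for the independent keys $\sk_B$ are jointly pseudorandom. Security then follows as in Claim~\ref{clm:secure}, with a union bound over blocks and substrings for soundness.

Put $\gamma=\epsilon'\delta/16>\epsilon$. Call a block \emph{good} if it lies in $[1,m]$ and its score is at least $2\gamma$.

\begin{claim}
\label{clm:blocks}
Let $L\ge n\ell$. The probability that $t$ is $(L,\delta)$-entropic and fewer than $\gamma L/(2\ell)$ blocks are good is negligible, uniformly over prompts.
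\end{claim}

\begin{proof}
In the ideal experiment, fix an $(L,\delta)$-entropic $t$ and consider the $N$ blocks contained in its interval. They miss at most $2\ell-2$ of its positions. So for large $n$ we have $N\ge L/(2\ell)\ge n/2$, and at least a $\delta/2$ fraction of their positions are high-entropy. The proof of Claim~\ref{clm:bias} gives the same bound on $\Ex[e_i\mid t]$, with independence now holding between blocks. Thus the $N$ scores are independent, and their average has expectation at least $\epsilon'\delta/4=4\gamma$. By Hoeffding's inequality, the average is at least $3\gamma$ except with probability $\exp(-\gamma^2n/4)$. In that case at least $\gamma N$ blocks are good, since no score exceeds $1$.

A polynomial-size circuit can hold $L$, the worst prompt, and a table of $f_n$ rounded to $n$ bits. It can then run the experiment, up to negligible statistical error, on codewords from its oracles and test the event in the claim. By pseudorandomness, the event also has negligible probability in the real experiment.
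\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:extra}(a) and (b)]
Fix a block $B\subseteq[1,m]$, and fix all the random coins of the experiment except those of $\sk_B$, $c_B$, the deletions and the decoder. Then $c_B\mapsto c_B\,e_B$ is a function that does not involve $\sk_B$. Replace it by the identity on those inputs for which $B$ is not good. The result is a $(1/2-\epsilon)$-bounded substitution channel. Applying the robustness of $\PRC$ to the worst fixing for each $n$, we see that only with negligible probability is $B$ good while the hash of its surviving tokens is rejected. Those tokens form a substring that the detector tries. A union bound over $B$ and Claim~\ref{clm:blocks} with $L=n\ell$ give (a).

For (b), we may assume $m\ge\ell$, since otherwise no output is entropic. If $p<1/2-\epsilon$, the first block is accepted with overwhelming probability by the robustness of $\PRC$. If $p\ge1/2-\epsilon$, Hoeffding's inequality shows that each block is good with probability at most $\exp(-2(\gamma-\epsilon)^2\ell)$. This is negligible by the union bound that ends the proof of Theorem~\ref{thm:main}, now taken over strings of length at most $\ell$. By Claim~\ref{clm:blocks}, the output is then $(n\ell,\delta)$-entropic with only negligible probability.
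\end{proof}

\subsubsection{Edit Robustness}

\begin{proof}[Proof of Theorem~\ref{thm:extra}(c)]
Here $y=t$ and $\gamma=\delta/32$. By Claim~\ref{clm:blocks} with $L=\alpha m$, we may assume that at least $\alpha\delta m/(64\ell)$ blocks are good. Charge each deletion to its block and each insertion to the block of an adjacent token, so that the edited text is a concatenation of edited blocks. There are at most $\alpha\delta\eta m/64$ edits, so some good block receives at most $\eta\ell$ of them. By a union bound, it suffices to show for each fixed $B$ that the following event has negligible probability: $B$ is good, it receives at most $\eta\ell$ edits, and the hash of the edited block is rejected.

Change the sampler so that it outputs $a_i$ whenever $h_i(a_i)=h_i(b_i)$. This does not affect the distribution of the text for any fixed keys and codewords, because given a common hash value the two samples are identically distributed. Now fix all the random coins except those of $\sk_B$, $c_B$ and the decoder, and let $x=c_B\,e_B$ be the hash of the unedited block. Then $x$ determines the tokens of $B$ one by one: $t_i=a_i$ if $h_B(a_i)=x_i$, and $t_i=b_i$ otherwise. Hence $x$ also determines the whole text, the edits, and the hash $x'$ of the edited block.

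So $c_B\mapsto x$ and $x\mapsto x'$ are functions that do not involve $\sk_B$. Replace each by the identity wherever it is undefined or exceeds its error budget. This gives a $(1/2-\epsilon)$-bounded substitution channel followed by an $\eta$-bounded edit channel. The robustness of $\PRC$, applied to the worst fixing for each $n$, gives the required bound.
\end{proof}

\end{document}
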